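# Inexact Consensus ADMM with Rank-Deficient Agents: Tight Iteration Bounds on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Hong and Wang proved that their inexact consensus ADMM (IC-ADMM) and inexact dual consensus ADMM (IDC-ADMM) converge linearly when the losses are smooth and strongly convex and every agent's data matrix has full rank. We determine the cost of dropping the rank hypothesis at $m$ agents when the network is the $n\times n$ torus. Fix the condition numbers, and suppose that at least a fixed positive fraction of the $N=n^2$ agents keep full rank. With the best constant penalty and the best common proximal parameter, the worst-case number of iterations per digit of accuracy is then
$$\Theta\big(n+(m/n)^{4/3}\big).$$
This is of the order of the network diameter if and only if $m=O(N^{7/8})$, and it is $\Theta(N^{2/3})$ when a constant fraction of the agents is deficient. The lower bound is attained by a least-squares problem with two variables per agent, started from zero. The upper bound covers nonquadratic losses and every placement of the deficient agents. We also show that storing one more vector per agent restores the order $n$.

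## I. Introduction

Suppose that $N$ agents, linked by a communication graph, must solve a problem whose data are divided among them. Two standard forms of this task are
$$\textsf{(P1)}\qquad \min_{y\in\mathbb R^K}\ \sum_{i=1}^N f_i(A_iy),$$
$$\textsf{(P2)}\qquad \min_{x_1,\dots,x_N\in\mathbb R^K}\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N E_ix_i=q,$$
where $f_i$ and $A_i,E_i\in\mathbb R^{M\times K}$ are known only to agent $i$.

Building on consensus ADMM (C-ADMM) [2], Chang, Hong and Wang [1] introduced IC-ADMM for (P1) and IDC-ADMM for (P2). An iteration of either method costs one gradient and one exchange with the neighbors. For smooth and strongly convex $f_i$, they proved linear convergence if every $A_i$ has full column rank [1, Theorem 1(b)], or if every $E_i$ has full row rank [1, Theorem 3(b)]. These hypotheses concern each agent separately, and they can fail while the pooled problem is well conditioned. We ask how many agents may violate them before the methods slow down, and how large the slowdown is.

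Rates of decentralized methods are usually expressed through the inverse spectral gap $\chi$ of the graph, which is of order $n^2$ on the $n\times n$ torus. For strongly convex local costs and fixed condition numbers, the guarantees in [3] for C-ADMM and in [4] for the related method EXTRA are of order $\chi$ iterations per digit; see also [5]. On particular quadratic problems, tuned ADMM is known to reach the order $\sqrt\chi$ [6]–[8]. For (P2), the order $\sqrt\chi$ is optimal among first-order methods, and nested Chebyshev loops attain it without local rank conditions [9].

The closest earlier work is by Iutzeler, Bianchi, Ciblat and Hachem [6]. They assume only that the sum of the local Hessians is positive definite at the solution, and they express the asymptotic rate of exact ADMM as a spectral radius. They evaluate this radius for centralized and ring networks with identical Hessians. Their result shows that linear convergence can survive rank deficiency, but it does not give the dependence of the rate on the number of deficient agents. To our knowledge, that dependence has not been determined before.

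Our contributions, for fixed condition numbers and $m\le(1-\theta)n^2$ with $\theta>0$ fixed, are the following.

- We construct a least-squares problem on the torus, with at most $m$ deficient agents, on which both methods need $\Omega(n+(m/n)^{4/3})$ iterations per digit. This holds for every constant penalty and every common proximal parameter (Theorem 1).
- We prove a matching nonasymptotic upper bound for every placement of the deficient agents (Theorem 2). When a constant fraction is deficient, the tight order is therefore $\chi^{2/3}$, strictly between the two familiar orders.
- We give a single-loop modification that needs $O(\sqrt\chi)$ iterations per digit on every connected graph of bounded degree, provided that the pooled data are well conditioned (Theorem 3).

The proofs treat the iteration as a wave equation that is damped by the data. Waves trapped in an undamped band are a known obstruction to decay on the continuous torus [10]. Our passage from a frequency condition to decay adapts the resolvent method of [11] and the use of numerical viscosity in [12]. To verify the frequency condition, we use the fourth-moment argument of Zygmund and Córdoba [13], [14] and an inequality of Nazarov [15].

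Section II gives the model. Section III recalls the algorithms and states the lower bound. Section IV contains the upper bound and the modified algorithms, and Section V concludes. The proofs are in the appendices.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|v\|_S^2=v^*Sv$, and $S^\dagger$ is the pseudoinverse. A vector without an agent index stacks the agents' vectors, and graph matrices act on it blockwise. We write $\Delta a^k=a^k-a^{k-1}$, $\circ$ for the entrywise product, and $\mathrm i=\sqrt{-1}$.

## II. Applications and Network Model

### A. Rank Deficiency in Data Regression

Regression with the samples divided among the agents has the form (P1). An agent is then rank deficient if it has fewer samples than features, or if its measurements are insensitive to some parameter. Regression with the features divided among the agents leads to (P2) [1, Section II]. There an agent is rank deficient if it has fewer variables than there are constraints, or if it takes no part in some constraint.

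To treat both cases together, put
$$B_i=A_i\ \text{ for (P1)},\qquad B_i=E_i^T\ \text{ for (P2)},\qquad B=\mathrm{blkdiag}\{B_1,\dots,B_N\}.$$
We write $f$ for the separable sum of the $f_i$.

### B. Network Model and Assumptions

The graph is undirected and connected, with adjacency matrix $W$ and degree matrix $D$. Let $L=D-W$ and $Q=D+W$; both are positive semidefinite. A solution $v\neq0$ of $Lv=2\omega^2Dv$ is called a *graph mode of frequency* $\omega\in[0,1]$. We define $\chi$ by letting $\chi^{-1/2}$ be the smallest positive frequency.

The *torus* has vertex set $(\mathbb Z/n\mathbb Z)^2$, $n\ge3$, and joins each vertex to its four nearest neighbors. It has $D=4I$ and $\chi=2/\sin^2(\pi/n)\le n^2$. A *column* is the set of vertices with a given first coordinate.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and has a $1$-Lipschitz gradient, and $\|B_i\|\le1$.

**Assumption 2.** The graph is the torus, and $B_i^TB_i\succeq\sigma I$ holds for all but at most $m$ agents, where $m\le(1-\theta)n^2$.

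The constants $\mu,\sigma\in(0,1]$ and $\theta\in(0,1)$ are fixed. The exceptional agents in Assumption 2 are called *deficient*. Under these assumptions (P1) has a unique solution, and (P2) has a unique primal-dual solution.

## III. A Lower Bound for Inexact Consensus ADMM

### A. Review of IC-ADMM and IDC-ADMM

Both methods have a penalty $c>0$ and start from $p^0=0$. As in the experiments of [1], all agents use the same proximal parameter $\beta>0$. IC-ADMM is the iteration
$$\begin{aligned}p^k&=p^{k-1}+cLy^{k-1},\\ (\beta I+2cD)y^k&=\beta y^{k-1}-B^T\nabla f(By^{k-1})-p^k+cQy^{k-1}.\end{aligned}\tag{1}$$
IDC-ADMM is the iteration
$$\begin{aligned}p^k&=p^{k-1}+cL\nu^{k-1},\\ x^k&=x^{k-1}-\beta^{-1}\big[\nabla f(x^{k-1})+B\,\mathcal N^k(x^{k-1})\big],\qquad \nu^k=\mathcal N^k(x^k),\end{aligned}\tag{2}$$
where $\mathcal N^k(x)=(2cD)^{-1}\big(cQ\nu^{k-1}-p^k+B^Tx-\mathbf 1\otimes q/N\big)$.

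The errors of the two methods obey the same network equation. Let $y^\star$, $x^\star$ and $\nu^\star$ be the stacked solutions, and define the following quantities.

| | IC-ADMM | IDC-ADMM |
|---|---|---|
| $v^k$ | $y^k-y^\star$ | $\nu^k-\nu^\star$ |
| $\xi^k$ | $Bv^k$ | $x^k-x^\star$ |
| $g^k$ | $\nabla f(By^k)-\nabla f(By^\star)$ | $\nabla f(x^k)-\nabla f(x^\star)$ |
| $p^\star$ | $-B^T\nabla f(By^\star)$ | $B^Tx^\star-\mathbf 1\otimes q/N$ |
| $F^k$ | $-\beta\Delta v^k-B^Tg^{k-1}$ | $B^T\xi^k$ |

By optimality, the blocks of $p^\star$ sum to zero. Hence $w^k=p^{k+1}-p^\star$ lies in the range of $L$. Since $2D=Q+L$, both methods satisfy
$$cQ\,\Delta v^k+w^k=F^k,\qquad \Delta w^k=cLv^k,\qquad k\ge1.\tag{3}$$
IDC-ADMM also satisfies
$$P\,\Delta\xi^k=-g^{k-1}-Bv^k,\qquad P=\beta I-B(2cD)^{-1}B^T.\tag{4}$$

The *primal error* is $\mathrm{err}_k=\|y^k-y^\star\|$ for (1) and $\mathrm{err}_k=\|x^k-x^\star\|$ for (2). The *rate* of a run is $\rho=\limsup_k\mathrm{err}_k^{1/k}$. We measure iterations per digit by $\tau=1/(1-\rho)$, with $\tau=\infty$ if $\rho\ge1$. Put
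$$T(n,m)=n+(m/n)^{4/3}.$$

### B. A Band of Deficient Agents

Let $\ell=\lfloor m/n\rfloor$. Put $b_i=0$ on $\ell$ consecutive columns of the torus and $b_i=1$ elsewhere. Consider the instance
$$B_i=\mathrm{diag}\{1,b_i\},\qquad f_i(\xi)=\tfrac12\|\xi-r_i\|^2,\qquad q=0,\tag{5}$$
with targets $r_i\in\mathbb R^2$. It satisfies Assumptions 1 and 2 with $\mu=\sigma=1$.

**Theorem 1.** *There is a constant $C$, depending only on $\theta$, with the following property. Let $m\le(1-\theta)n^2$ and $c,\beta>0$. Run IC-ADMM or IDC-ADMM on (5) from the all-zero initial point. Then*
$$\rho\ \ge\ 1-\frac{C}{T(n,m)}$$
*for every $r\in\mathbb R^{2N}$ outside a proper linear subspace, which may depend on $c$ and $\beta$.*

Appendix A gives the proof. Stacking independent copies of (5) whose targets form a basis produces a single instance that is slow for all $(c,\beta)$. Tuning the parameters to the instance therefore does not avoid the bound.

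**Remark 1.** The exponent has a simple heuristic explanation. When $F=0$, a graph mode of frequency $\omega$ in (3) oscillates and has a lifetime of order $\omega^{-2}$. A wave of this frequency that travels along the band spreads sideways slowly, and it needs about $\ell^2\omega$ iterations to reach the agents that can damp it. The smaller of these two times is largest at $\omega=\ell^{-2/3}$, where it equals $\ell^{4/3}$.

## IV. A Matching Upper Bound and a Modified Algorithm

### A. Arbitrary Placement of the Deficient Agents

We use a Lyapunov function of the kind used in [1]:
$$V^k=R^k+c\|v^k\|_Q^2+c^{-1}\|w^k\|_{L^\dagger}^2,\qquad R^k=\begin{cases}\beta\|v^k\|^2&\text{(IC-ADMM)},\\ \|\xi^k\|_P^2&\text{(IDC-ADMM)}.\end{cases}\tag{6}$$
If $\beta\ge4$ and $c\ge2$, then $3I\preceq P\preceq\beta I$, and so $V^k\ge3\,\mathrm{err}_k^2$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\beta\ge4$. There are constants $C_0=C_0(\theta)$ and $C=C(\mu,\sigma,\theta,\beta)$ such that, with $c=C_0T(n,m)$, both methods satisfy*
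$$V^k\le2^{-\lfloor k/J\rfloor}V^0,\qquad J=\lceil C\,T(n,m)\rceil,$$
*for all $k$ and all initial points.*

Appendix B gives the proof. The two theorems together determine the complexity.

**Corollary 1.** *For each of the two methods,*
$$\inf_{c,\beta>0}\ \sup\ \tau=\Theta\big(n+(m/n)^{4/3}\big),$$
*where the supremum is over all initial points and all instances satisfying Assumptions 1 and 2. The constants depend only on $\mu,\sigma,\theta$. In particular, this quantity is $O(n)$ if and only if $m=O(N^{7/8})$.*

**Remark 2.** Solving the local subproblems exactly does not change the answer. The exact methods C-ADMM and DC-ADMM in [1] satisfy (3) and (4) with $\beta=0$, $P=0$, and $g^k$ in place of $g^{k-1}$. The computation in Lemma 3 below, with $R^k=0$, then gives
$$V^{k-1}-V^k\ge c\|v^k\|_L^2+\mu\|\xi^k\|^2+\|g^k\|^2.$$
This implies the conclusions of that lemma and, since $2D=Q+L$, the bound $\mathrm{err}_k^2=O(V^{k-1})$. Appendix A applies with $Y\equiv1$ and $\beta_1=\beta_2=0$. Hence Corollary 1 also holds for the exact methods.

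### B. Proposed Anchored IC-ADMM and IDC-ADMM

The slow waves can be damped without using the data, by pulling each agent toward a running average of its own iterates. Zhang and Luo [16] used such an averaged proximal center for nonconvex problems.

> **Algorithm 1 (anchored IC-ADMM and IDC-ADMM).** Let $\vartheta=c/(c+1)$. Let $a^k$ denote the communicated variable, which is $y^k$ or $\nu^k$, and set $\bar a^0=a^0$. For $k=1,2,\dots$:
>
> 1. Perform (1) or (2), with $2cD$ replaced by $2cD+\vartheta I$ and $cQa^{k-1}$ replaced by $cQa^{k-1}+\vartheta\bar a^{k-1}$.
> 2. Set $\bar a^k=\vartheta\bar a^{k-1}+(1-\vartheta)a^k$.

The algorithm uses no additional gradients or messages per iteration. Define $P$ with $2cD+\vartheta I$ in place of $2cD$, and let $\bar v^k$ be the error of $\bar a^k$.

**Theorem 3.** *Consider any connected graph with degrees at most $d$. Let Assumption 1 hold, and suppose that $N^{-1}\sum_iB_i^TB_i\succeq\sigma I$. Fix $\beta\ge4$ and take $c=2\sqrt\chi$. Along Algorithm 1, the quantity $V^k+c\|\bar v^k\|^2$ is nonincreasing and is at least halved every $\lceil C\sqrt\chi\rceil$ iterations, where $C=C(\mu,\sigma,d,\beta)$.*

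Appendix C gives the proof. Assumption 2 implies the pooled condition with constant $\sigma\theta$, so Algorithm 1 needs $O(n)$ iterations per digit on the whole class of Corollary 1.

## V. Conclusions

On the torus, with fixed condition numbers, the rank hypotheses of [1] can be dropped at $O(N^{7/8})$ arbitrarily placed agents without changing the order of the tuned rate. The exponent $7/8$ is sharp. Beyond it, and as long as a fixed fraction of the agents keeps full rank, the worst-case cost per digit is of order $(m/n)^{4/3}$. Exact local solves do not reduce this order, whereas a running average removes the loss. Our lower bound is asymptotic in the iteration count and assumes constant $c$ and a common $\beta$. Agent-dependent or time-varying parameters, and the sharp exponents on higher-dimensional tori, are left open.

## Appendix A: Proof of Theorem 1

We may assume $n\ge\max\{37,2/\theta\}$, because for bounded $n$ the claim is trivial when $C$ is large. The two coordinates of (5) evolve independently. Each is a scalar problem with a *pattern* $b\in\{0,1\}^N$, which is either $b\equiv1$ or the band pattern. Define
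$$\begin{array}{llll}\text{IC-ADMM:}&\beta_1=\beta,&\beta_2=0,&Y(s)=1-s,\\[2pt] \text{IDC-ADMM:}&\beta_1=0,&\beta_2=\beta,&Y(s)=\big[1+\big(\beta-1-\tfrac1{8c}\big)s\big]^{-1},\end{array}$$
and
$$Z(s)=(\beta_1+8c)sI+c(s^{-1}-s)L+Y(s)\,\mathrm{diag}(b).\tag{A.1}$$

Call $s$ a *root* if $0<|s|<1$, $Y(s)$ is finite, and $Z(s)$ is singular for one of the two patterns. There are finitely many roots, since $Z$ is rational and is positive definite for small $s>0$. Let $\rho_0$ be the largest value of $|1-s|^{-1}$ over the roots, or $0$ if there are none.

**Lemma 1.** *From the all-zero initial point, $\rho\ge\rho_0$ for every $r$ outside a proper linear subspace.*

**Proof:** Both patterns equal $1$ on two adjacent columns. Suppose that a nonzero multiple of $L$ plus a diagonal matrix annihilates a vector $v$. Then
$$b\circ v=0\ \Longrightarrow\ v=0,\tag{A.2}$$
because the values of $v$ on two adjacent columns determine its values on the next column.

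Let $s_0$ be a root attaining $\rho_0$, with $Z(s_0)v=0$ and $v\ne0$, and work in the corresponding coordinate. For a sequence $a^k$, write $\tilde a(s)=\sum_{k\ge0}a^k(1-s)^k$. The iterates grow at most exponentially, so these series converge near $s=1$. Suppose that $\rho<\rho_0$. Then the series of the primal iterates continues analytically to $\{|1-s|<1/\rho\}\setminus\{0\}$, which contains $s_0$.

For IC-ADMM, (1) gives
$$Z(s)\tilde y=\frac{1-s}{s}\,b\circ r.$$
Since $Z$ is symmetric, multiplying by $v^T$ at $s_0$ yields $(b\circ v)^Tr=0$.

For IDC-ADMM, (2) gives
$$c\big[8sI+(s^{-1}-s)L\big]\tilde\nu=b\circ\tilde x,\qquad Y(s)^{-1}\,b\circ\tilde x=b\circ\Big(\frac{1-s}{s}\,r-\tilde\nu\Big).$$
The first identity continues $\tilde\nu$ meromorphically to $s_0$, and the second shows that $b\circ\tilde\nu$ is analytic there. If $\tilde\nu$ had a pole at $s_0$, its leading coefficient would contradict (A.2). So $\tilde\nu$ is analytic at $s_0$, and $Z(s)\tilde\nu=Y(s)\frac{1-s}{s}\,b\circ r$. Again $(b\circ v)^Tr=0$.

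By (A.2), $b\circ v\neq0$. Hence $r$ lies in a proper subspace. ∎

It remains to show that $\rho_0\ge1-C/T(n,m)$. We first use the pattern $b\equiv1$ to restrict the penalty.

**Lemma 2.** *If $0<\delta_0<1$ and $\rho_0<1/(1+\delta_0)$, then*
$$\frac{\delta_0n^2}{2560}<c<\frac1{2\delta_0}.$$
*Consequently, $\rho_0\ge1-36/n$ for all $c,\beta>0$.*

**Proof:** Let $U(\delta)=Y(-\delta)-\beta_1\delta$, so that $U(0)=1$. The matrix $L$ has the eigenvalues $0$ and $8\lambda_1$, where $\lambda_1=\frac12\sin^2(\pi/n)\le5/n^2$. For small $\delta>0$,
$$8c\delta<U(\delta)<8c\big[(1-\lambda_1)\delta+\lambda_1/\delta\big].\tag{A.3}$$
Equality on either side would make $-\delta$ a root for $b\equiv1$, which is impossible for $\delta\le\delta_0$. By continuity, (A.3) holds on $(0,\delta_0]$, and $U$ has no zero or pole there.

For IC-ADMM we have $U=1-(\beta-1)\delta$, and for IDC-ADMM we have $1/U=1-(\beta-1-\frac1{8c})\delta$. In each case the affine function is positive at $\delta_0$. It follows that $U(\delta)\le2$ for $\delta\le\delta_0/2$, and that $U(\delta)\ge\frac12$ for $\delta\le\min\{\delta_0/2,c\}$.

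The left inequality in (A.3), at $\delta=\delta_0/2$, now gives $c\delta_0<\frac12$. Next take $\delta=32c\lambda_1$, which is at most $c$. If $\delta\le\delta_0/16$, the right inequality gives $U(\delta)<\frac14+\frac14$, a contradiction. Therefore $c>\delta_0/(512\lambda_1)\ge\delta_0n^2/2560$.

The two bounds on $c$ are incompatible at $\delta_0=36/n$, which proves the last claim. ∎

If $\ell<n^{3/4}$, then $T(n,m)=O(n)$ and Lemma 2 proves the theorem. If $\ell\ge n^{3/4}$, then $T(n,m)=O(\ell^{4/3})$, and it suffices to bound $\ell^{4/3}(1-\rho_0)$ from above.

Suppose instead that
$$\ell^{4/3}(1-\rho_0)\to\infty\tag{A.4}$$
along a sequence of choices of $(n,\ell,c,\beta)$. Then $\ell\to\infty$, and Lemma 2 with $\delta_0=\ell^{-4/3}$ shows that $c\to\infty$. All limits below are taken along this sequence and are uniform for $t$ in bounded subsets of $\mathbb C$.

**Step 1: Candidate roots.** Let $\kappa=\lceil n\ell^{-2/3}\rceil$ and $\epsilon_0=4\sin^2(\pi\kappa/n)=\Theta(\ell^{-4/3})$. Define
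$$\epsilon(t)=4\sin^2\frac{t}{2\ell},\qquad\lambda(t)=\frac{c\,(\epsilon_0+\epsilon(t))}{\beta_1+8c},\qquad s(t)=\mathrm i\sqrt{\frac{\lambda(t)}{1-\lambda(t)}}.$$
Since $\epsilon(t)/\epsilon_0=O(\ell^{-2/3})$, the principal square root is analytic in $t$, and $s(t)=s(0)(1+O(\ell^{-2/3}))$. The number $s(0)$ is nonzero, purely imaginary and $O(\ell^{-2/3})$. Thus
$$|1-s(t)|^2=1-2\,\mathrm{Re}\,s(t)+|s(t)|^2=1+O(\ell^{-4/3}).\tag{A.5}$$
To contradict (A.4), it is enough to find, along a subsequence, bounded values of $t$ for which $s(t)$ is a root.

Using $s^2/(1-s^2)=-\lambda$, we can write (A.1) at $s=s(t)$ as
$$Z(s)=\frac{c(1-s^2)}{s}\Big[L-(\epsilon_0+\epsilon(t))I+\eta(t)\,\mathrm{diag}(b)\Big],\qquad \eta(t)=\frac{sY(s)}{c(1-s^2)}.$$
We look for a null vector of the form $v(j_1,j_2)=u(j_1)e^{2\pi\mathrm i\kappa j_2/n}$. With $L_1$ the Laplacian of the $n$-cycle, the condition becomes
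$$\big[L_1-\epsilon(t)I+\eta(t)\,\mathrm{diag}(b)\big]u=0.\tag{A.6}$$

Put $\eta_*=\big[c\,(s(0)^{-1}+\beta_2)\big]^{-1}$ and $\zeta(t)=\eta(t)-\epsilon(t)$. We have $|s(0)^{-1}+\beta_2|\ge|s(0)|^{-1}\to\infty$ and $c\to\infty$. The formulas for $Y$ therefore show that $Y(s(t))$ is finite and that
$$\eta(t)/\eta_*\to1,\qquad\mathrm{Re}\,\eta_*\ge0.\tag{A.7}$$
After passing to a subsequence, $\ell^2\eta_*$ either converges or tends to infinity in modulus.

**Step 2: The case $\ell^2\eta_*\to\eta_\infty\in\mathbb C$.** Use the pattern $b\equiv1$ and take $u\equiv1$. Then (A.6) reads $\zeta(t)=0$. Since $\ell^2\zeta(t)\to\eta_\infty-t^2$, Hurwitz's theorem provides bounded solutions $t$.

**Step 3: The case $\ell^2|\eta_*|\to\infty$.** Use the band pattern, and restrict $t$ to the disk $|t-\pi|<2$. By (A.7), $\zeta/\eta_*\to1$. Hence $\ell^2|\zeta|\to\infty$, and eventually $\mathrm{Re}\,\zeta\ge-|\zeta|/2$. In particular $\zeta\notin[-4,0]$, so there is an analytic function $\gamma(t)$ with $4\sinh^2(\gamma/2)=\zeta$ and $\mathrm{Re}\,\gamma>0$. It satisfies
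$$\cosh(\mathrm{Re}\,\gamma)=\frac{|\zeta|+|\zeta+4|}{4}\ge1+\frac{|\zeta|}{8},\qquad\Big|\tanh\frac\gamma2\Big|^2=\frac{|\zeta|}{|\zeta+4|}.$$
Thus $\ell\,\mathrm{Re}\,\gamma\to\infty$. Since $n-\ell\ge\theta\ell$, we obtain
$$\tanh\frac{(n-\ell)\gamma}{2}\to1,\qquad\ell\,\Big|\tanh\frac\gamma2\Big|\to\infty.\tag{A.8}$$

On the arc where $b=0$, set $u=\cos(tj/\ell)$. On the arc where $b=1$, set $u=A\cosh(\gamma j')$ for a constant $A$. Here $j$ and $j'$ are signed distances from the midpoints of the two arcs. Each expression solves the recurrence (A.6) for its own value of $b$. By symmetry, $u$ solves (A.6) everywhere if the two expressions agree at both endpoints of one edge joining the arcs. The sum and the difference of these two conditions are
$$\cos\frac t2\cos\frac t{2\ell}=A\cosh\frac{(n-\ell)\gamma}2\cosh\frac\gamma2,\qquad \sin\frac t2\sin\frac t{2\ell}=A\sinh\frac{(n-\ell)\gamma}2\sinh\frac\gamma2.$$
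The hyperbolic factors are nonzero because $\mathrm{Re}\,\gamma>0$. Eliminating $A$ leaves
$$\cos\frac t2-\frac{\tan(t/2\ell)}{\tanh(\gamma/2)\,\tanh((n-\ell)\gamma/2)}\,\sin\frac t2=0.$$
By (A.8), the left side tends to $\cos(t/2)$. Hurwitz's theorem gives solutions $t\to\pi$, and the corresponding $u$ is nonzero near the middle of the band.

In both cases (A.5) gives $1-\rho_0\le O(\ell^{-4/3})$, which contradicts (A.4). Together with Lemma 1, this proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Lemmas 3 and 4 hold under Assumption 1 on any connected graph with degrees at most $d$, for $\beta\ge4$ and $c\ge2$. In these lemmas, $\lesssim$ hides constants depending only on $\mu$, $\beta$, $d$ and the number $\alpha$ introduced below. Let $\Gamma^k=V^{k-1}-V^k$.

**Lemma 3.** *For $k\ge1$,*
$$c\|v^k\|_L^2+\|\xi^k\|^2+\|Bv^k\|^2+\|F^k\|^2\lesssim\Gamma^k.$$
*In particular, $V^k$ is nonincreasing and $\sum_k\Gamma^k\le V^0$.*

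**Proof:** The second equation in (3) gives
$$2\langle w^k,v^k\rangle=c^{-1}\Delta\|w^k\|_{L^\dagger}^2+c\|v^k\|_L^2.$$
Take the inner product of the first equation in (3) with $2v^k$, and use (4) in the case of IDC-ADMM. The result is
$$\Gamma^k=c\|\Delta v^k\|_Q^2+c\|v^k\|_L^2+S^k+2\langle g^{k-1},\xi^k\rangle,\tag{B.1}$$
where $S^k=\beta\|\Delta v^k\|^2$ for IC-ADMM and $S^k=\|\Delta\xi^k\|_P^2$ for IDC-ADMM.

Let $e^k=\Delta v^k$ for IC-ADMM and $e^k=\Delta\xi^k$ for IDC-ADMM. Then $S^k\ge3\|e^k\|^2$ and $\|\Delta\xi^k\|\le\|e^k\|$. Strong convexity and cocoercivity give
$$2\langle g^{k-1},\xi^{k-1}\rangle\ge\mu\|\xi^{k-1}\|^2+\|g^{k-1}\|^2,$$
and Young's inequality gives $2\langle g^{k-1},\Delta\xi^k\rangle\ge-\frac12\|g^{k-1}\|^2-2\|e^k\|^2$. Therefore
$$\Gamma^k\ge c\|v^k\|_L^2+\mu\|\xi^{k-1}\|^2+\tfrac12\|g^{k-1}\|^2+\|e^k\|^2.$$
Each of $\|\xi^k\|$, $\|Bv^k\|$ and $\|F^k\|$ is at most $\|\xi^{k-1}\|+\|g^{k-1}\|+\beta\|e^k\|$, and the lemma follows. ∎

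Call the data *$(c,\alpha)$-observable* if $\|Bv\|^2\ge\alpha\|v\|^2$ for every complex combination $v$ of graph modes whose frequencies lie in one subinterval of $[0,c^{-1/2}]$ of length at most $1/c$.

**Lemma 4.** *Suppose that $c\ge\sqrt\chi$ and that the data are $(c,\alpha)$-observable. Then $V^{k+J}\le\frac12V^k$ for all $k$, for some integer $J\lesssim c$.*

**Proof:** Write $|v|^2=\|v\|_{2D}^2$. In this norm, $\Omega^2=(2D)^{-1}L$ is self-adjoint, and the eigenvalues of its square root $\Omega$ are the frequencies. Write $w^k=2cD\Omega u^k$ with $u^k$ in the range of $\Omega$. Then $\|w^k\|_{L^\dagger}^2=c^2|u^k|^2$, and (3) becomes
$$(I-\Omega^2)\Delta v^k+\Omega u^k=(2cD)^{-1}F^k,\qquad\Delta u^k=\Omega v^k.$$

Let $J\ge c$ be an integer. Put $\psi_k=\sin(\pi k/J)$ for $0\le k\le J$, and $\psi_k=0$ otherwise. For all integers $k$,
$$(I-\Omega^2)\Delta(\psi v)^k+\Omega(\psi u)^k=\varepsilon_1^k,\qquad\Delta(\psi u)^k-\Omega(\psi v)^k=\varepsilon_2^k,$$
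where
$$\varepsilon_1^k=\psi_k(2cD)^{-1}F^k+(\Delta\psi_k)(I-\Omega^2)v^{k-1},\qquad\varepsilon_2^k=(\Delta\psi_k)u^{k-1}.$$
We have $|\Delta\psi_k|\le\pi/J$ and $|(I-\Omega^2)v^k|^2+|u^k|^2\le V^k/c$. Writing $\varepsilon=(\varepsilon_1,\varepsilon_2)$, Lemma 3 gives
$$\sum_k|\varepsilon^k|^2\lesssim\frac{V^0}{c^2}+\frac{V^0}{cJ}\lesssim\frac{V^0}{c^2}.\tag{B.2}$$

Let $\hat v,\hat u,\hat\varepsilon$ be the Fourier transforms in $k$ of $\psi v,\psi u,\varepsilon$ at an angle $\varphi$, and put $s=1-e^{-\mathrm i\varphi}$. Their components of frequency $\omega$ satisfy
$$(1-\omega^2)s\hat v_\omega+\omega\hat u_\omega=\hat\varepsilon_{1,\omega},\qquad s\hat u_\omega-\omega\hat v_\omega=\hat\varepsilon_{2,\omega}.\tag{B.3}$$
Thus $[(1-\omega^2)s^2+\omega^2]\hat v_\omega=s\hat\varepsilon_{1,\omega}-\omega\hat\varepsilon_{2,\omega}$. Since $\mathrm{Re}\,s=|s|^2/2$, a direct expansion gives
$$\big|(1-\omega^2)s^2+\omega^2\big|^2=(1-\omega^2)(|s|^2-\omega^2)^2+\omega^6.$$
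Consequently,
$$\big||s|-\omega\big|\,|\hat v_\omega|\le\sqrt2\,|\hat\varepsilon_\omega|\qquad\text{whenever }\omega^2\le\tfrac12.\tag{B.4}$$

Call $\omega$ *resonant* if $\omega\le c^{-1/2}$ and $\big||s|-\omega\big|\le1/(2c)$. Split $\hat v=\hat v_{\rm res}+\hat v_{\rm rest}$ accordingly. For $\omega>c^{-1/2}$ use $1\le c\omega^2$, and for the other nonresonant frequencies use (B.4). This gives
$$|\hat v_{\rm rest}|^2\le c\|\hat v\|_L^2+8c^2|\hat\varepsilon|^2.$$
Observability gives $\sqrt\alpha\,\|\hat v_{\rm res}\|\le\|B\hat v\|+\|\hat v_{\rm rest}\|$. Hence
$$|\hat v|^2\lesssim\|B\hat v\|^2+c\|\hat v\|_L^2+c^2|\hat\varepsilon|^2.\tag{B.5}$$
By Parseval's identity, Lemma 3 and (B.2), we obtain $\sum_k\psi_k^2|v^k|^2\lesssim V^0$.

The sequence $u$ has no component of frequency $0$. For $\omega>0$, use the first equation in (B.3) if $|s|\le\omega$, and the second otherwise. In either case,
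$$|\hat u_\omega|\le|\hat v_\omega|+|\hat\varepsilon_\omega|/\omega\le|\hat v_\omega|+c|\hat\varepsilon_\omega|.$$
So $\sum_k\psi_k^2|u^k|^2\lesssim V^0$ as well.

Finally, $V^k\lesssim c|v^k|^2+c|u^k|^2+\Gamma^k$ by (6) and Lemma 3. Since $\sum_k\psi_k^2=J/2$,
$$\frac J2V^J\le\sum_k\psi_k^2V^k\lesssim cV^0.$$
Taking $J$ to be a sufficiently large multiple of $c$, rounded up, gives $V^J\le V^0/2$. The argument can be started at any iteration. ∎

It remains to verify observability on the torus. When $m$ is comparable to $n^2$, we use the following consequence of Nazarov's quantitative form of Zygmund's uniqueness theorem.

**Nazarov's inequality** [15, Chapter 3]. *For every $\theta'\in(0,1]$ there is $a(\theta')>0$ with the following property. Let $\phi$ be a trigonometric polynomial on $\mathbb R/\mathbb Z$ such that every nonzero integer is a difference of two frequencies of $\phi$ in at most two ways. Then $\int_S|\phi|^2\ge a(\theta')\int_0^1|\phi|^2$ for every measurable set $S$ of measure at least $\theta'$.*

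**Lemma 5.** *There are constants $C_0(\theta)\ge3$ and $\alpha(\sigma,\theta)>0$ such that, under Assumption 2, the data are $(c,\alpha)$-observable for $c=C_0T(n,m)$.*

**Proof:** Note that $c\ge\max\{n,9\}$. The graph modes of the torus are spanned by the characters $e^{2\pi\mathrm i\kappa\cdot j/n}$, with $\kappa\in\mathbb Z^2\cap(-n/2,n/2]^2$. Their frequencies are given by
$$\omega_\kappa^2=\tfrac12\big[\sin^2(\pi\kappa_1/n)+\sin^2(\pi\kappa_2/n)\big].$$
Fix an interval as in the definition of observability, and let $\mathcal K$ be the set of $\kappa$ whose frequencies lie in it. Let $\mathcal S$ be the set of nondeficient agents. Since $\|Bv\|^2\ge\sigma\sum_{j\in\mathcal S}\|v_j\|^2$, we can argue one coordinate at a time. It suffices to bound $n^{-2}\sum_{j\in\mathcal S}|u(j/n)|^2$ below by a positive function of $\theta$ whenever
$$u(x)=\sum_{\kappa\in\mathcal K}u_\kappa e^{2\pi\mathrm i\kappa\cdot x},\qquad\sum_\kappa|u_\kappa|^2=1.$$

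**Step 1: The set $\mathcal K$ lies in a thin annulus.** Let $\varpi_\kappa=\pi\|\kappa\|/(\sqrt2n)$. On $[0,\pi/2]$ we have $2x/\pi\le\sin x\le x$ and $\sin^2x\ge x^2-x^4/3$. Hence $\varpi_\kappa\le\frac\pi2\omega_\kappa$, and $0\le\varpi_\kappa-\omega_\kappa\le\frac23\varpi_\kappa^3\le1/c$ on $\mathcal K$. For $\kappa,\kappa'\in\mathcal K$, it follows that
$$\|\kappa\|\le\frac n{\sqrt{2c}}<\frac n4,\qquad\big|\|\kappa\|-\|\kappa'\|\big|\le\frac nc\le1,\qquad\big|\|\kappa\|^2-\|\kappa'\|^2\big|\le H:=\frac{\sqrt2\,n^2}{c^{3/2}}.\tag{B.6}$$

**Step 2: A fourth-moment bound.** Partition $\mathcal K$ into four parts, each contained in a closed quadrant. We count the pairs in one part that have a given sum $\kappa+\kappa'=h$. For $h=0$ there is at most one pair. For $h\ne0$, the pair is determined by $e=\kappa-\kappa'$. Since $\kappa\cdot\kappa'\ge0$, (B.6) gives
$$|e\cdot h|=\big|\|\kappa\|^2-\|\kappa'\|^2\big|\le\|\kappa\|+\|\kappa'\|\le\sqrt2\,\|h\|.$$
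So the component of $e$ along $h$ has modulus at most $\sqrt2$. Moreover, $\|e\|^2=2\|\kappa\|^2+2\|\kappa'\|^2-\|h\|^2$ lies in an interval of length $4H$. The modulus of the perpendicular component therefore lies in an interval of length $\sqrt{4H+2}$. Thus $e$ lies in one of two rectangles of size $2\sqrt2\times\sqrt{4H+2}$, and these contain $O(1+\sqrt H)$ lattice points.

By the first bound in (B.6), two such sums that agree modulo $n$ are equal. Apply the discrete Parseval identity to the square of each of the four parts of $u$, and the Cauchy–Schwarz inequality to each coefficient of that square. The triangle inequality for fourth moments then gives
$$n^{-2}\sum_j|u(j/n)|^4\le C_1\big(1+nc^{-3/4}\big)$$
with an absolute constant $C_1$. By the Cauchy–Schwarz inequality,
$$n^{-2}\sum_{j\notin\mathcal S}|u(j/n)|^2\le\Big[C_1\Big(\frac m{n^2}+\frac mn\,c^{-3/4}\Big)\Big]^{1/2}.\tag{B.7}$$
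Choose $C_0\ge2(8C_1)^{4/3}$. If $m\le n^2/(8C_1)$, the right side of (B.7) is at most $\frac12$. At least half of the mass of $u$ then lies on $\mathcal S$, as required.

**Step 3: The case $m>n^2/(8C_1)$.** Now $c\ge2n^{4/3}$, so $H\le\frac12$. Since $\|\kappa\|^2$ is an integer, $\mathcal K$ lies on a single circle. Every nonzero vector is then a difference of two points of $\mathcal K$ in at most two ways.

By (B.6), the map $\kappa\mapsto\kappa_1+n\kappa_2$ is injective on $\mathcal K-\mathcal K$. Hence, for each $x_2$, the polynomial $t\mapsto u(t,x_2+nt)$ has unit $L^2$ norm and satisfies the hypothesis of Nazarov's inequality.

Let $S\subset\mathbb R^2/\mathbb Z^2$ be the union of the cells $j/n+[0,1/n)^2$ over $j\in\mathcal S$. Its measure is at least $\theta$. The map $(t,x_2)\mapsto(t,x_2+nt)$ preserves measure. So, for a set of $x_2$ of measure at least $\theta/2$, the section $\{t:(t,x_2+nt)\in S\}$ has measure at least $\theta/2$. It follows that
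$$\int_S|u|^2\ge\alpha_0:=\tfrac\theta2\,a(\theta/2).$$

Let $u_0$ be the function that equals $u(j/n)$ on the cell of each $j$. For every $x\in[0,1/n)^2$, the discrete Parseval identity and (B.6) give
$$n^{-2}\sum_j|u(j/n+x)-u(j/n)|^2=\sum_\kappa|u_\kappa|^2\,|e^{2\pi\mathrm i\kappa\cdot x}-1|^2\le\frac{4\pi^2}c.$$
Averaging over $x$ yields $\|u-u_0\|_{L^2}\le2\pi c^{-1/2}$. Enlarge $C_0$ so that this is at most $\sqrt{\alpha_0}/2$. Then
$$n^{-2}\sum_{j\in\mathcal S}|u(j/n)|^2=\int_S|u_0|^2\ge\frac{\alpha_0}4.$$
This proves the lemma. ∎

Since $c\ge n\ge\sqrt\chi$, Lemmas 3, 4 and 5 prove Theorem 2. ∎

## Appendix C: Proof of Theorem 3

We follow Appendix B with $\alpha=\sigma$. Put $G^k=v^k-\bar v^k$. The averaging step of Algorithm 1 gives
$$G^k=\vartheta(v^k-\bar v^{k-1})=c\,\Delta\bar v^k.$$
The errors therefore satisfy (3) with $F^k-G^k$ in place of $F^k$. Equation (4) holds with the modified $P$, and $3I\preceq P\preceq\beta I$ still holds.

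Let $\mathcal V^k=V^k+c\|\bar v^k\|^2$. We have
$$2\langle G^k,v^k\rangle=2\|G^k\|^2+c\,\Delta\|\bar v^k\|^2+c\|\Delta\bar v^k\|^2.$$
Hence $\mathcal V^{k-1}-\mathcal V^k$ is at least the right side of (B.1) plus $2\|G^k\|^2$. So Lemma 3 holds for $\mathcal V$, with $\|G^k\|^2$ added to its left side. Relations (B.2)–(B.4) then hold with $\mathcal V^0$ in place of $V^0$.

The proof of Lemma 4 used observability only to obtain (B.5). We replace that step by two cases.

*Case $|s|<1/c$.* Every positive frequency is at least $\chi^{-1/2}=2/c$, so only $\omega=0$ can be resonant. The resonant part is thus a consensus vector, and the pooled condition gives $\|B\hat v_{\rm res}\|^2\ge\sigma\|\hat v_{\rm res}\|^2$. Hence (B.5) holds.

*Case $|s|\ge1/c$.* Define
$$\varepsilon_3^k=\Delta(\psi\bar v)^k=\psi_kG^k/c+(\Delta\psi_k)\bar v^{k-1}.$$
As in (B.2), $\sum_k\|\varepsilon_3^k\|^2\lesssim\mathcal V^0/c^2$. Let $\hat G$ be the transform of $\psi G$. Then $\hat v=\hat G+\hat\varepsilon_3/s$, and so $\|\hat v\|\le\|\hat G\|+c\|\hat\varepsilon_3\|$.

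Integrating the two bounds over $\varphi$ gives $\sum_k\psi_k^2|v^k|^2\lesssim\mathcal V^0$. The same estimate follows for $u^k$ as in Lemma 4, and for $\bar v^k$ from $\bar v^k=v^k-G^k$. Therefore
$$\frac J2\mathcal V^J\le\sum_k\psi_k^2\mathcal V^k\lesssim c\,\mathcal V^0.$$
Taking $J$ to be a sufficiently large multiple of $c=2\sqrt\chi$, rounded up, halves $\mathcal V$. The argument can be started at any iteration. ∎
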